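\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\cP{{\cal P}}
\def\cI{{\cal I}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Convergence of Nonlinear RLC Circuits with Memristors Beyond the Brayton--Moser Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Di Marco, Forti, Pancioni, Innocenti and Tesi proved convergence to equilibria for three subclasses of RLCM circuits, which consist of resistors, inductors, capacitors and ideal passive memristors. Under their standing assumptions, we replace their convergence conditions by one linear matrix inequality that is strictly weaker and applies to the whole class. We also weaken their boundedness conditions. We then find necessary and sufficient conditions for convergence of bounded solutions in three settings. The first is that of identical cells joined by identical RL links, over all graphs of bounded degree. The second is that of identical cells with RL shunts and a given reciprocal resistive interconnection. In both, the memristors range over all characteristics with slopes above a given bound. The third is that of copies of any given connected RLCM circuit, over all passive reciprocal couplings between corresponding elements. In the first example of Di Marco et al., the guaranteed range of inductances grows by a factor $3.7$ and comes within $1.3\%$ of the largest range that can hold for all passive memristors.
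\end{abstract}

\section{Introduction}

A circuit that stores patterns as stable equilibrium points (EPs) must settle from every initial state. With ideal memristors \cite{Chua}, this question is conveniently studied in the flux-charge domain (FCD), where a memristor acts as a nonlinear resistor \cite{FCAM}. A reciprocal circuit whose only reactive elements are capacitors is then a gradient system. Inductors destroy this structure and may cause oscillations.

The classical tool for circuits with both kinds of reactive elements is the mixed potential of Brayton and Moser \cite{BM}. They obtained Lyapunov functions by adding a quadratic form in the gradient to a multiple of the potential. Further sufficient conditions are due to Chua and Wang \cite{CW} and to Jeltsema and Scherpen \cite{JS}, and related functions are used for control in \cite{Kos}.

The closest work is by Di Marco, Forti, Pancioni, Innocenti and Tesi. They constructed a mixed potential for a class of memristor circuits called RLCM \cite{DM0} and applied two theorems of \cite{BM} to three subclasses \cite{DM}. In the notation of Sect.~\ref{s:class}, their main result \cite[Th.~3]{DM} requires
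\begin{equation}\label{nu}
\nu=\|L^{1/2}H_{\beta\beta}^{-1}H_{\alpha\beta}^\top C^{-1/2}\|_2<1 .
\end{equation}
This bound ignores the damping supplied by the resistors and memristors across the capacitors. Their other criterion \cite[Th.~6]{DM} uses that damping but ignores how capacitors and inductors are connected.

This paper uses both kinds of information. Its contributions are the following.

(a) One matrix inequality gives convergence of bounded solutions throughout the class RLCM (Theorem~\ref{t:main}). It contains all the criteria of \cite{DM}. Together with a test on the linear part and on principal minors, it gives boundedness of all solutions. For piecewise analytic memristors, bounded solutions tend to a single EP even if the EPs are not isolated.

(b) When $H_{\beta\beta}$ is positive definite and no memristor is in series with an inductor, we obtain an explicit one-parameter relaxation of (\ref{nu}) (Theorem~\ref{t:explicit}).

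(c) For two neural architectures with identical cells, we determine exactly when bounded solutions converge for all memristors with slopes above a given bound. Theorem~\ref{t:links} treats RL links, over all graphs of bounded degree. Theorem~\ref{t:cells} treats RL shunts with a fixed resistive interconnection.

(d) For any connected RLCM circuit, with its given memristors, a diagonal version of the inequality is necessary and sufficient for convergence of bounded solutions in all passively coupled arrays of its copies (Theorem~\ref{t:array}). The couplings may contain ideal transformers.

Section~\ref{s:class} recalls the model. The sufficient conditions are proved in Sect.~\ref{s:conv} and the exact ones in Sect.~\ref{s:exact}. Section~\ref{s:disc} discusses their scope, Sect.~\ref{s:ex} gives examples and Sect.~\ref{s:concl} concludes.

\section{Class RLCM and Mixed Potential}\label{s:class}

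We adopt the standing assumptions of \cite{DM}. Capacitors and inductors are linear and passive, and resistors are linear and of either sign. Every flux-controlled memristor shunts a capacitor, and every charge-controlled memristor is in series with an inductor. The capacitor fluxes and inductor charges form a complete set of variables.

Collect these $n$ variables in a vector $z$, adding to each the initial state of the attached memristor, if any. The state equations (SEs) in the FCD \cite[Sect.~3.2]{DM} become
\begin{equation}\label{SE}
M\dot z=-Hz-f(z)+c,\qquad
M=\begin{pmatrix}C&0\\0&L\end{pmatrix},\quad
H=\begin{pmatrix}H_{\alpha\alpha}&H_{\alpha\beta}\\-H_{\alpha\beta}^\top&H_{\beta\beta}\end{pmatrix}.
\end{equation}
Here $M=\diag(M_i)$ holds the capacitances and inductances, $H_{\alpha\alpha}$ and $H_{\beta\beta}$ are symmetric, and $f(z)=(f_i(z_i))$ holds the memristor characteristics. Let $\cI_M$ be the set of indices with a memristor and $\cI_0$ its complement.

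\begin{assumption}\label{a:mem}
For $i\in\cI_M$ we have $f_i\in C^1(\R)$, $f_i(0)=0$ and $f_i'\ge d_i\ge0$. Moreover, $f_i(s)/s\ge\gamma_i>0$ for all large $|s|$.
\end{assumption}

This assumption is in force throughout. For $i\in\cI_0$ we put $f_i=0$ and $d_i=\gamma_i=0$. Let $D=\diag(d_i)$ and $\Gamma=\diag(\gamma_i)$. Subscripts $\alpha$ and $\beta$ denote their capacitor and inductor blocks.

The velocity
\[
v=\dot z=M^{-1}(c-Hz-f(z))
\]
consists of the capacitor voltages and inductor currents. The constant
\begin{equation}\label{c}
c=Mv(0)+Hz(0)+f(z(0))
\end{equation}
is set by the initial conditions. A translation of the $z_i$ with $i\in\cI_0$ only changes $c$. Hence every solution of (\ref{SE}), for every $c$, describes a motion of the circuit. Since $z^\top f(z)\ge0$, the quantity $z^\top Mz$ grows at most exponentially, so solutions exist for all $t\ge0$.

Let $\Sigma=\diag(I,-I)$ and $J=\Sigma M$. The matrix $\Sigma H$ is symmetric, and the mixed potential
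\[
\cP(z)=\tfrac12z^\top\Sigma Hz+\sum_i\Sigma_{ii}\int_0^{z_i}f_i(s)\,ds-z^\top\Sigma c
\]
satisfies $\nabla\cP=-Jv$. Along solutions,
\begin{equation}\label{basic}
\dot\cP=-v^\top Jv,\qquad M\dot v=-(H+f'(z))v .
\end{equation}

We call a circuit \emph{convergent} if, for every $c$, each bounded solution of (\ref{SE}) approaches the set of EPs. The voltages and currents $v$ then tend to zero. We write $\sym A=(A+A^\top)/2$. For symmetric $A$, the least eigenvalue is $\mu(A)$, and $A\succ0$ ($A\succeq0$) means that $A$ is positive definite (semidefinite).

\section{Convergence Results}\label{s:conv}

\subsection{Convergence for Class RLCM}

A real $n\times n$ matrix $\Theta$ is an \emph{admissible weight} if $\Theta M$ is symmetric and, for each $i\in\cI_M$, column $i$ of $\Theta$ is a nonnegative multiple of the $i$th unit vector. Every nonnegative diagonal matrix is admissible. For $\lambda\in\R$, put
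\[
Z(\lambda,\Theta)=\lambda J+\sym\big(\Theta(H+D)\big).
\]
Let $M_0$ and $H_{00}$ be the principal submatrices on $\cI_0$. A characteristic is \emph{piecewise analytic} if every compact interval is a finite union of closed intervals, on each of which it is the restriction of an analytic function.

\begin{theorem}\label{t:main}
Consider an RLCM circuit. Suppose that, for some $\lambda\in\R$ and some admissible weight $\Theta$,
\begin{equation}\label{LMI}
Z(\lambda,\Theta)\succ0 .
\end{equation}
Then the following hold.

1) The circuit is convergent.

2) A bounded solution tends to a single EP if the EPs are isolated. For each initial state of the memristors, they are isolated for almost all initial voltages and currents. If all $f_i$ are piecewise analytic, every bounded solution has finite length and tends to a single EP.

3) All solutions are bounded if, in addition,
\begin{itemize}
\item[(B1)] all eigenvalues of $M_0^{-1}H_{00}$ have positive real part, and
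\item[(B2)] all principal minors of $H+\Gamma$ whose index set contains $\cI_0$ are positive.
\end{itemize}
\end{theorem}

\emph{Proof.} We use a member of the Brayton--Moser family of functions,
\begin{equation}\label{W}
W(z)=\lambda\cP(z)+\tfrac12v^\top\Theta Mv .
\end{equation}
By admissibility, $\Theta(f'(z)-D)$ is diagonal and nonnegative. With $\varepsilon=\mu(Z)>0$, equation (\ref{basic}) gives
\begin{equation}\label{Wdot}
\dot W=-v^\top Zv-v^\top\Theta(f'(z)-D)v\le-\varepsilon|v|^2 .
\end{equation}
LaSalle's invariance principle yields 1).

The limit set of a bounded solution is connected, so it is a point if the EPs are isolated. By Sard's theorem, almost every $c$ is a regular value of the $C^1$ map $z\mapsto Hz+f(z)$ from $\R^n$ to $\R^n$. For such $c$ the EPs are isolated. By (\ref{c}), this covers almost every $v(0)$.

If the $f_i$ are piecewise analytic, then $W$ is $C^1$ and subanalytic. Let $\bar z$ be a limit point of a bounded solution and normalize $W(\bar z)=0$, so that $W(z(t))$ decreases to $0$. We may assume that it stays positive, since otherwise the solution is eventually constant. The {\L}ojasiewicz inequality \cite{BDL} gives $\rho\in[0,1)$ and $k_1>0$ with $|W|^\rho\le k_1|\nabla W|$ in a ball around $\bar z$. Differentiating (\ref{W}) shows that $|\nabla W|\le k_2|v|$ there. While the solution is in the ball, therefore,
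\[
-\frac{d}{dt}W^{1-\rho}\ge\frac{(1-\rho)\varepsilon}{k_1k_2}\,|\dot z| .
\]
Start from a time when $|z-\bar z|$ and $W$ are small enough. The length bound just obtained prevents the solution from leaving the ball, and its remaining length is finite. This proves 2).

Part 3) is proved in Appendix A. \qed

\begin{remark}[The criteria of \cite{DM} are special cases]\label{r:special}
Without inductors, take $\lambda=1$ and $\Theta=0$. For \cite[Ths.~3--5]{DM}, see Remark~\ref{r:explicit}. The hypothesis of \cite[Th.~6]{DM}, with each slope bound attached to its own block, is
\begin{equation}\label{BM5}
\mu\big(L^{-1/2}(H_{\beta\beta}+D_\beta)L^{-1/2}\big)+
\mu\big(C^{-1/2}(H_{\alpha\alpha}+D_\alpha)C^{-1/2}\big)>0 .
\end{equation}
This says exactly that the block diagonal matrix $Z(\lambda,I)$ is positive definite for some $\lambda$. The hypothesis of \cite[Prop.~1]{DM} implies $\sym H+\Gamma\succ0$, which implies (B1) and (B2).
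\end{remark}

\subsection{Circuits without Charge-Controlled Memristors}

These circuits include the subclasses RLCM$a$ and RLCM$b$ of \cite{DM}. Write $B=H_{\alpha\beta}$, $R=H_{\beta\beta}$ and $G=H_{\alpha\alpha}+D_\alpha$. For $R\succ0$, define
\[
Y_1=BR^{-1}B^\top,\qquad Y_2=BR^{-1}LR^{-1}B^\top .
\]
Condition (\ref{nu}) is equivalent to $C\succ Y_2$.

\begin{theorem}\label{t:explicit}
Consider an RLCM circuit without charge-controlled memristors and with $R\succ0$. Suppose that, for some $\theta\ge0$,
\begin{equation}\label{explicit}
C+\theta G\succ0,\qquad C+\theta(G+Y_1)\succ Y_2 .
\end{equation}
Then 1) and 2) of Theorem~\ref{t:main} hold. If also
\begin{equation}\label{dc}
H_{\alpha\alpha}+\Gamma_\alpha+Y_1\succ0,
\end{equation}
then all solutions are bounded.
\end{theorem}

\emph{Proof.} For $v=(\xi,\eta)$, the quadratic form of $Z(1,\theta I)$ is
\[
q(\xi,\eta)=\xi^\top(C+\theta G)\xi+\eta^\top(\theta R-L)\eta .
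\]
The matrix $L^{-1}R$ has no imaginary eigenvalue, so the strict Kalman--Yakubovich--Popov lemma \cite{Ran} applies. It gives a symmetric $S$ for which
\begin{equation}\label{KYP}
q(\xi,\eta)+\eta^\top SL^{-1}(R\eta-B^\top\xi)
\end{equation}
is positive definite, provided that the Hermitian extension of $q$ is positive definite on the subspace $\eta=(\ii\omega L+R)^{-1}B^\top\xi$ for each $\omega\in\R\cup\{\infty\}$.

To check this, let $r_k>0$ and $o_k$ be the eigenvalues and orthonormal eigenvectors of $L^{-1/2}RL^{-1/2}$, and put $b_k=BL^{-1/2}o_k$. On that subspace $q=\xi^*F(\omega^2)\xi$, where
\[
F(s)=C+\theta G+\sum_k\frac{\theta r_k-1}{r_k^2+s}\,b_kb_k^\top .
\]
The inequalities (\ref{explicit}) say that $F(\infty)\succ0$ and $F(0)\succ0$. A term-by-term computation gives
\[
(1+\theta^2s)F(s)=F(0)+\theta^2sF(\infty)
+\sum_k\frac{s(\theta r_k-1)^2(\theta r_k+1)}{r_k^2(r_k^2+s)}\,b_kb_k^\top .
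\]
Hence $F(s)\succ0$ for all $s\in[0,\infty]$, and $S$ exists. Expression (\ref{KYP}) is the form of $Z(1,\Theta)$ for the admissible weight $\Theta=\theta I+\diag(0,SL^{-1})$. Thus (\ref{LMI}) holds.

Now assume (\ref{dc}). Each minor in (B2) is $\det R$ times a principal minor of the matrix in (\ref{dc}), so it is positive. For (B1), let $H_{00}(\sigma)$ be $H_{00}$ with $\sigma I$, $\sigma\ge0$, added to its capacitor block. By the same Schur complement, it is nonsingular. The linear system $M_0\dot z=-H_{00}(\sigma)z$ satisfies (\ref{LMI}) with the restriction of $\Theta$ to $\cI_0$, so it has no nonconstant periodic solution. Therefore $M_0^{-1}H_{00}(\sigma)$ never has an imaginary eigenvalue. For large $\sigma$ we have $\sym H_{00}(\sigma)\succ0$, and all eigenvalues have positive real part. By continuity the same holds at $\sigma=0$. \qed

\begin{remark}\label{r:explicit}
At $\theta=0$, condition (\ref{explicit}) is (\ref{nu}). Condition 1) of \cite[Th.~3]{DM} gives $H_{\alpha\alpha}+\Gamma_\alpha\succ0$, and hence (\ref{dc}). In \cite[Th.~5]{DM}, Condition 1) makes $H_{\alpha\alpha}+\Gamma_\alpha$ positive semidefinite, and its null vectors put zero flux on every co-tree resistor. The rank Condition 2) then says that no nonzero null vector lies in $\ker B^\top=\ker Y_1$. Again (\ref{dc}) follows. So Theorem~\ref{t:explicit} contains \cite[Ths.~3--5]{DM}.
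\end{remark}

The exact results below also need the limiting case $\nu=1$.

\begin{prop}\label{p:limit}
An RLCM circuit without charge-controlled memristors is convergent if $R\succ0$ and $C\succeq Y_2$.
\end{prop}

\emph{Proof.} Take $\lambda=1$ and $\Theta=\diag(0,2LR^{-1})$ in (\ref{W}). Then
\[
-\dot W=\xi^\top(C-Y_2)\xi+|L^{1/2}(\eta-R^{-1}B^\top\xi)|^2 .
\]
Both terms vanish along any solution in the limit set of a bounded solution. There $L\dot\eta=B^\top\xi-R\eta=0$, so $\eta$ is constant. It is the derivative of a bounded function, so $\eta=0$. Then $B^\top\xi=0$, and the first term gives $\xi=0$. \qed

\section{Necessary and Sufficient Conditions}\label{s:exact}

The first two results concern circuits of subclass RLCM$a$. Each cell has a grounded capacitor $C_0>0$ in parallel with a flux-controlled memristor. Different cells may have different memristors.

Fix a nonempty finite \emph{RL bank}, that is, a parallel connection of branches, each made of $R_k>0$ in series with $L_k>0$. Its admittance at frequency $\omega$ is $a(\omega^2)-\ii\omega e(\omega^2)$, where
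\[
a(s)=\sum_k\frac{R_k}{R_k^2+sL_k^2},\qquad e(s)=\sum_k\frac{L_k}{R_k^2+sL_k^2}.
\]
Both functions decrease strictly to zero.

\subsection{Networks with Inductive Links}

Place a cell, shunted by a conductance $g_0\in\R$, at each vertex of a finite simple graph. On each edge place the RL bank in parallel with a conductance $g_1\ge0$.

\begin{theorem}\label{t:links}
Fix $d\ge0$ and an integer $\Delta\ge2$. The network is convergent for every graph of maximum degree at most $\Delta$ and all memristors with $f_i'>d$ if and only if
\begin{equation}\label{links}
C_0\ \ge\ e(0)\,\min\Big\{2\Delta,\ \frac{-(g_0+d)}{g_1+a(0)}\Big\}.
\end{equation}
If (\ref{links}) fails, one of these networks has a nonconstant periodic solution.
\end{theorem}

\emph{Proof.} The graph Laplacian $\Lambda$ satisfies $0\preceq\Lambda\preceq2\Delta I$, and
\[
H_{\alpha\alpha}=g_0I+g_1\Lambda,\qquad Y_1=a(0)\Lambda,\qquad Y_2=e(0)\Lambda .
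\]
If $C_0\ge2\Delta e(0)$, apply Proposition~\ref{p:limit}.

The other alternative in (\ref{links}) reads $C_0+\theta(g_0+d)\ge0$, where $\theta=e(0)/(g_1+a(0))>0$. Given a bounded solution, take a compact interval containing $0$ and all its memristor fluxes. On it, $f_i'\ge d'$ for some $d'>d$. Continue each $f_i$ affinely outside the interval, which does not affect the solution. With $D_\alpha=d'I$ we get
\[
C+\theta G\succeq\big(C_0+\theta(g_0+d')\big)I=C+\theta(G+Y_1)-Y_2\succ0 ,
\]
so Theorem~\ref{t:explicit} applies.

Conversely, suppose that (\ref{links}) fails. Consider Cartesian products of $\lfloor\Delta/2\rfloor$ cycles, with a single edge as a further factor if $\Delta$ is odd. Their Laplacian eigenvalues are dense in $[0,2\Delta]$. So one of these graphs has an eigenvalue $\ell$, slightly larger than $C_0/e(0)$, with
\[
g_0+d+\ell(g_1+a(0))<0 .
\]
Choose $\omega>0$ with $\ell e(\omega^2)=C_0$. Take $f_i(s)=\delta s$, where $\delta=-g_0-\ell(g_1+a(\omega^2))>d$. The nodal admittance matrix at frequency $\omega$ annihilates the eigenvector for $\ell$. Hence (\ref{SE}) with $c=0$ has a nonzero sinusoidal solution. \qed

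\begin{remark}
The first term in the minimum is the one supplied by (\ref{nu}), and it grows with the degree. The second does not depend on the graph. It involves the mean time constant $e(0)/(g_1+a(0))$ of a link, weighted by conductance, whereas (\ref{BM5}) involves the largest time constant $\max_kL_k/R_k$.
\end{remark}

\subsection{Networks with Inductive Cells}

Now shunt each cell by the RL bank, and connect the cells through resistors with any symmetric conductance matrix $H_{\alpha\alpha}$.

\begin{theorem}\label{t:cells}
Fix the network and $d\ge0$, and let $g=\mu(H_{\alpha\alpha})+d$. The network is convergent for all memristors with $f_i'>d$ if and only if one of the following holds:

1) $C_0\ge e(0)$;

2) $C_0<e(0)$ and $g+a(s_*)\ge0$, where $s_*>0$ solves $e(s_*)=C_0$.

\noindent If neither holds, some such memristors give a nonconstant periodic solution.
\end{theorem}

\emph{Proof.} If neither condition holds, take linear characteristics of slope $d-g-a(s_*)>d$. At frequency $\sqrt{s_*}$, the nodal admittance matrix annihilates an eigenvector for $\mu(H_{\alpha\alpha})$. This gives a sinusoidal solution. Case 1) follows from Proposition~\ref{p:limit}.

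Assume 2), and put $r_k=R_k/L_k$ and $b_k=L_k^{-1/2}$. Let $x$ be the vector of memristor fluxes. The map $h(x)=(H_{\alpha\alpha}-gI)x+(f_i(x_i))$ is a gradient with positive definite Jacobian. EPs correspond to solutions of $(g+a(0))x+h(x)=\mathrm{const}$. Since $g+a(0)>0$, there is exactly one. Move it to the origin and rescale the inductor charges. The SEs become
\begin{equation}\label{cells}
C_0\dot x+gx+h(x)+\sum_kb_ky_k=0,\qquad \dot y_k+r_ky_k=b_kx,
\end{equation}
where the translated $h$ satisfies $x^\top h(x)>0$ for $x\ne0$.

Fix a bounded solution. Write $\equiv$ for equality up to the time derivative of a bounded function. Following Popov \cite{Pop}, multiply the first equation by $\kappa x+\dot x$. Using the second equation, we get
\begin{equation}\label{popov}
0\equiv C_0|\dot x|^2+\kappa g|x|^2+\kappa x^\top h(x)+\sum_k\big(\kappa r_k|y_k|^2-|\dot y_k|^2\big).
\end{equation}
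Define
\[
p_k=\frac{\kappa r_k+r_k^2}{(r_k^2+s_*)^2},\qquad
q_k=p_ks_*+\frac{\kappa r_k-s_*}{r_k^2+s_*}.
\]
Then
\begin{equation}\label{poly}
\kappa r_k-s=(q_k-p_ks)(r_k^2+s)+p_k(s-s_*)^2,
\end{equation}
because both sides are affine in $s$ and agree at $s_*$ and at $-r_k^2$. We also have
\begin{align*}
b_k^2|x|^2&\equiv|\dot y_k|^2+r_k^2|y_k|^2,\qquad
b_k^2|\dot x|^2\equiv|\ddot y_k|^2+r_k^2|\dot y_k|^2,\\
|\ddot y_k+s_*y_k|^2&\equiv|\ddot y_k|^2-2s_*|\dot y_k|^2+s_*^2|y_k|^2 .
\end{align*}
Replacing $1,s,s^2$ in (\ref{poly}) by $|y_k|^2,|\dot y_k|^2,|\ddot y_k|^2$ therefore gives
\[
\kappa r_k|y_k|^2-|\dot y_k|^2\equiv q_kb_k^2|x|^2-p_kb_k^2|\dot x|^2+p_k|\ddot y_k+s_*y_k|^2 .
\]
The sum $\sum_kp_kb_k^2$ is affine and increasing in $\kappa$. At $\kappa=0$ it is smaller than $\sum_kb_k^2/(r_k^2+s_*)=C_0$. Choose $\kappa>0$ so that it equals $C_0$. Then $\sum_kq_kb_k^2=\kappa a(s_*)$, and (\ref{popov}) becomes
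\[
0\equiv\kappa(g+a(s_*))|x|^2+\kappa x^\top h(x)+\sum_kp_k|\ddot y_k+s_*y_k|^2 .
\]
All terms are nonnegative, so $x^\top h(x)$ is integrable on $[0,\infty)$. It is also uniformly continuous in time. Hence $x\to0$, and then $y_k\to0$ by (\ref{cells}). \qed

\subsection{Arrays of an Arbitrary Circuit}

Take $m\ge1$ copies of an RLCM circuit. For each $i$, join the $m$ copies of element $i$ by a strictly passive reciprocal resistive $m$-port. Its ports are in parallel with the copies of a capacitor, or in series with those of an inductor. Such an $m$-port can be built from positive resistors and ideal transformers. The resulting \emph{passive array} obeys
\begin{equation}\label{array}
M_i\dot\zeta_i=-\sum_jH_{ij}\zeta_j-K_i\zeta_i-f_i(\zeta_i)+c_i,\qquad i=1,\dots,n,
\end{equation}
where $\zeta_i,c_i\in\R^m$, $K_i=K_i^\top\succ0$, and $f_i$ acts componentwise. These SEs again have the form (\ref{SE}).

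We call the circuit \emph{connected} if the graph on $\{1,\dots,n\}$ with an edge wherever $H_{ij}\ne0$, $i\ne j$, is connected. Otherwise (\ref{SE}) splits into independent systems.

\begin{theorem}\label{t:array}
Fix a connected RLCM circuit, including its memristors, and let $d_i=\inf f_i'$. The following are equivalent.

1) $Z(\lambda,\Theta)\succeq0$ for some $(\lambda,\Theta)\ne(0,0)$ with $\Theta=\diag(\theta_i)\succeq0$.

2) Every passive array of the circuit is convergent.

3) No passive array with $m\le2\sqrt{2n}$ has a nonconstant periodic solution, for any initial conditions.
\end{theorem}

\emph{Proof.} Assume 1). With the weight $\Theta\otimes I$, the matrix in (\ref{LMI}) for the array is $Z\otimes I+\diag(\theta_iK_i)$. Both terms are positive semidefinite. Their sum is definite provided that $Z$ is definite on the index set $N=\{i:\theta_i=0\}$.

On $N$, the matrix $Z$ coincides with the diagonal matrix $\lambda J$. If $\lambda\ne0$, this block is semidefinite and nonsingular, hence definite. If $\lambda=0$, then $Z_{ii}=0$ for $i\in N$, so the whole row vanishes and $\theta_jH_{ji}=0$ for all $j$. Thus $N$ contains all neighbors of its elements. Since the circuit is connected and $\Theta\ne0$, the set $N$ is empty. In both cases Theorem~\ref{t:main} gives 2).

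Clearly 2) implies 3). We now assume that 1) fails and construct a periodic solution. Put $\hat H=H+D$.

\emph{Step 1: separation.} Consider the convex cone of vectors
\[
\big(\tr(JX),\ (\hat HX)_{11}+\kappa_1,\ \dots,\ (\hat HX)_{nn}+\kappa_n\big),
\qquad X\succ0\ \text{real},\quad\kappa_i>0 .
\]
If it did not contain the origin, some nonzero $(\lambda,\theta_1,\dots,\theta_n)$ would have a nonnegative inner product with all its elements. This forces $\theta_i\ge0$ and $\tr(Z(\lambda,\Theta)X)\ge0$ for all $X\succ0$, which is 1). Hence there is a real $X_0\succ0$ with
\[
\tr(JX_0)=0,\qquad(\hat HX_0)_{ii}=-\kappa_i<0 .
\]

\emph{Step 2: a nonzero frequency.} The numbers $J_{ii}(X_0)_{ii}$ sum to zero and the graph is connected. So there is a flow $\phi_{ij}=-\phi_{ji}$ on its edges with $\sum_j\phi_{ij}=-J_{ii}(X_0)_{ii}$. Put $(X_1)_{ji}=\phi_{ij}/(\Sigma H)_{ij}$ on edges, and zero elsewhere. Since $\Sigma H$ is symmetric, $X_1$ is skew-symmetric. By construction, $(\hat HX_1)_{ii}=-M_i(X_0)_{ii}$. For small $\omega>0$, the Hermitian matrix $X=X_0+\ii\omega X_1$ is positive definite and
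\begin{equation}\label{dual}
(\hat HX)_{ii}+\ii\omega M_iX_{ii}=-\kappa_i,\qquad i=1,\dots,n .
\end{equation}

These are $2n$ real linear equations, and we reduce the rank of $X$ as in \cite{Pat}. Write $X=UU^*$, with $U$ of full column rank $r$. If $r^2>2n$, there is a nonzero Hermitian $T$ such that $UTU^*$ solves the homogeneous equations. For a suitable real $t$, the matrix $U(I+tT)U^*$ is a semidefinite solution of smaller rank. We may thus assume $r\le\sqrt{2n}$.

\emph{Step 3: the couplings.} Let $u_i^\top$ be the rows of $U$, and put $h_i=-\ii\omega M_iu_i-\sum_j\hat H_{ij}u_j$. Equation (\ref{dual}) says that $u_i^*h_i=\kappa_i>0$. Therefore
\[
Q_i=\frac{h_ih_i^*}{\kappa_i}+I-\frac{u_iu_i^*}{|u_i|^2}
\]
is Hermitian and positive definite, and $Q_iu_i=h_i$. Let $m=2r$ and
\[
\hat K_i=\begin{pmatrix}\mathrm{Re}\,Q_i&-\mathrm{Im}\,Q_i\\ \mathrm{Im}\,Q_i&\mathrm{Re}\,Q_i\end{pmatrix}\succ0 .
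\]
Stacking the real and imaginary parts of $e^{\ii\omega t}u_i$ gives a nonzero sinusoidal solution of
\begin{equation}\label{lin}
M_i\dot\zeta_i=-\sum_j\hat H_{ij}\zeta_j-\hat K_i\zeta_i .
\end{equation}

\emph{Step 4: the given memristors.} Choose $\bar z_i$ with $f_i'(\bar z_i)-d_i<\mu(\hat K_i)$, and put $K_i=\hat K_i-(f_i'(\bar z_i)-d_i)I\succ0$. For these and all nearby couplings, choose the $c_i$ so that $\zeta_i=(\bar z_i,\dots,\bar z_i)$ is an EP of (\ref{array}). Let $A(K)$ be the Jacobian there. At the unperturbed couplings the linearization is (\ref{lin}), so $A(K)$ has the eigenvalue $\ii\omega$.

Let $\beta_1,\dots,\beta_{nm}$ be the eigenvalues of $A(K)$. Consider the product of $\beta_i+\beta_j-\beta_k-\beta_l$ over all quadruples with $\{i,j\}\ne\{k,l\}$. It is symmetric in the eigenvalues, so it is a polynomial in the entries of the $K_i$. It is not identically zero, because large diagonal couplings can produce eigenvalues $-3^jt+O(1)$ as $t\to\infty$. An arbitrarily small change of the couplings thus makes it nonzero. Then $A(K)$ has a simple eigenvalue $\beta$ near $\ii\omega$, and no other eigenvalue except $\bar\beta$ has the same real part.

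Replace $K_i$ by $K_i+(\mathrm{Re}\,\beta+\sigma)M_iI$, which is still positive definite for small $\sigma$. This shifts the spectrum by $-\mathrm{Re}\,\beta-\sigma$. At $\sigma=0$, a simple nonzero pair crosses the imaginary axis transversally, and no other eigenvalue lies on that axis. Under these hypotheses, the Hopf theorem for $C^1$ vector fields \cite{AY} gives a nonconstant periodic solution for some $\sigma$ in any neighborhood of $0$. So 3) fails. \qed

\section{Discussion}\label{s:disc}

\begin{remark}[Relation to earlier methods]
The form (\ref{W}) is due to Brayton and Moser. Theorem~\ref{t:array} is a converse for their method: if all passive arrays of a connected circuit converge, a function of this form with diagonal weights proves it. Frequency inequalities for systems with many EPs are classical \cite{YLG}. The point of Theorem~\ref{t:explicit} is that only the frequencies $0$ and $\infty$ need to be checked. The finite-length argument is {\L}ojasiewicz's and was applied to neural networks in \cite{FT}. Step 1 adapts the duality for diagonal stability in \cite{BBP}. Kharitenko and Scherer \cite{KS} used replication to prove exactness of a stability test for discrete-time systems. Oscillation caused by passive coupling goes back to Smale \cite{Sm}.
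\end{remark}

\begin{remark}[Scope of exactness]
Each theorem in Sect.~\ref{s:exact} is exact for the family in its statement. We do not obtain a necessary and sufficient condition for an arbitrary isolated circuit. For such a circuit, (\ref{LMI}) and (\ref{explicit}) are claimed only to be sufficient.
\end{remark}

\begin{remark}[The boundedness test is sharp up to equality]
Suppose that a minor in (B2) is negative. Use linear memristors, with a large slope at the deleted indices and slope $\gamma_i$ elsewhere. By (\ref{det}) below, $\det(H+f')<0$, so there is an unbounded solution. The same conclusion holds if $M_0^{-1}H_{00}$ has an eigenvalue with negative real part. Indeed, that eigenvalue is a limit of eigenvalues of $M^{-1}(H+f')$ as all memristor slopes tend to infinity.
\end{remark}

\begin{remark}[Robustness]
Condition (\ref{LMI}) does not involve $c$, so it holds on all invariant manifolds at once. With $\lambda$ and $\Theta M$ kept fixed, it also persists under small changes of the element values.
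\end{remark}

\section{Examples}\label{s:ex}

\subsection{Example 1}

The multistable circuit of \cite[Example~1]{DM} has three flux-controlled memristors and
\[
M=\diag(0.1,\,0.25,\,0.2,\,1.5k,\,k),\qquad
H=\begin{pmatrix}
0.2&-0.2&-0.2&-1&0\\
-0.2&-9.8&0.2&0&-1\\
-0.2&0.2&-4.8&0&0\\
1&0&0&0.5&0\\
0&1&0&0&0.5
\end{pmatrix}.
\]
Here $\nu=\sqrt{60k}$, so (\ref{nu}) means $k<1/60\approx0.0167$. (The number $0.775$ printed in \cite{DM} as the threshold is the value of $\nu$ at $k=0.01$.)

Take $D=0$, $\lambda=1$ and $\Theta=\diag(0.2,\,0,\,0,\,0.2,\,4k)$. Then
\[
Z=\begin{pmatrix}
0.14&-0.02&-0.02&0&0\\
-0.02&0.25&0&0&2k\\
-0.02&0&0.2&0&0\\
0&0&0&0.1-1.5k&0\\
0&2k&0&0&k
\end{pmatrix}.
\]
By Schur complements, $Z\succ0$ if $0<k<1/15$ and $0.138\,(0.25-4k)>0.0004$. Thus the circuit is convergent for all passive memristors when $0<k\le0.0617$. Moreover, $Y_1=\diag(2,2,0)$, so (B1) and (B2) hold by diagonal dominance when all $\gamma_i>8.2$. This includes the memristors used in \cite{DM}.

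No such result is possible for $k>0.0625$. Give memristors 1 and 3 the constant slope $t$, and memristor 2 the constant slope $\delta$. After elimination of nodes 1 and 3, the nodal admittance matrix is singular at frequency $\omega$ when
\[
\delta-9.8+\frac{0.5}{0.25+k^2\omega^2}
+\ii\omega\Big(0.25-\frac{k}{0.25+k^2\omega^2}\Big)+\rho_t(\omega)=0 .
\]
The remainder $\rho_t$ is continuous and independent of $\delta$, and it tends to zero locally uniformly as $t\to\infty$. For $k>1/16$ and large $t$, the imaginary part changes sign at some $\omega>0$. The real part then vanishes for some $\delta>7$, and the circuit oscillates.

\subsection{Example 2}

In Theorem~\ref{t:links}, take $\Delta=4$, $C_0=1$, $g_0=-1$ and $d=0$. Let the bank be one branch with $R_1=1$ and inductance $L_1$. These networks can be multistable. For $f_i(s)=s/2+s^3$ and $c=0$, the uniform fluxes $\pm1/\sqrt2$ give EPs at which $\sym H+f'\succ0$, and these EPs are asymptotically stable.

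Over the whole family, (\ref{nu}) covers no value beyond $L_1=1/8$, and (\ref{BM5}) requires $L_1<1$. The exact condition (\ref{links}) is
\[
L_1\le1+g_1 .
\]
The ratio of the true threshold to either earlier bound is thus unbounded as $g_1$ grows.

\section{Conclusion}\label{s:concl}

The convergence criteria of \cite{DM} correspond to particular weights in one matrix inequality. Free weights cover the whole class RLCM and can enlarge the guaranteed range of inductances by an arbitrary factor. The exact range has been found for two neural architectures with identical cells and for passive arrays of a connected circuit. An exact criterion for an arbitrary isolated circuit remains to be found.

\section*{Appendix A}

We prove part 3) of Theorem~\ref{t:main}. The main task is to bound $W$ from below, which we do by slowly adding damping.

Let $E$ be the coordinate projection onto $\cI_M$. For $\sigma\ge0$, let $v_\sigma(z)$ and $W_\sigma(z)$ be the velocity and the function (\ref{W}) when $f(z)$ is replaced by $f(z)+\sigma Ez$. Inequality (\ref{Wdot}) holds for all $\sigma$ with the same $\varepsilon$, that is, $\nabla W_\sigma^\top v_\sigma\le-\varepsilon|v_\sigma|^2$. The positive constants $k_j$ below do not depend on $z$ or $\sigma$.

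\emph{Step 1: the velocity controls the state.} Let $T=\diag(t_i)\succeq0$ be supported on $\cI_M$. Then
\begin{equation}\label{det}
\det(H+\Gamma+T)=\sum_{N\subseteq\cI_M}a_N\prod_{i\in N}t_i ,
\end{equation}
where $a_N$ is the principal minor of $H+\Gamma$ with the indices in $N$ deleted, and the empty minor is $1$. By (B2), all $a_N$ are positive. Each cofactor of $H+\Gamma+T$ is a fixed linear combination of the same monomials. Hence $(H+\Gamma+T)^{-1}$ is bounded uniformly in $T$.

By Assumption~\ref{a:mem}, $f(z)+\sigma Ez$ equals $(\Gamma+T)z$ plus a uniformly bounded vector, for some such $T$ depending on $z$ and $\sigma$. Therefore
\begin{equation}\label{proper}
|z|\le k_3(1+|v_\sigma(z)|).
\end{equation}

\emph{Step 2: strong damping.} By (B1), there is $Q\succ0$ with $\sym(QM_0^{-1}H_{00})=I$. Let $z_0$ be the part of $z$ on $\cI_0$, and put $V=\frac12z^\top EMz+\frac12z_0^\top Qz_0$. Along $\dot z=v_\sigma(z)$, since $z^\top f(z)\ge0$,
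\[
\dot V\le-\sigma|Ez|^2-|z_0|^2+k_4|z|(1+|Ez|).
\]
For a large $\sigma=\sigma_1$, the right side is at most $-\frac12|z|^2+k_4|z|$. All solutions of that system are therefore bounded. By part 1), they approach its set of EPs, which is compact by (\ref{proper}). Since $W_{\sigma_1}$ decreases along them, $W_{\sigma_1}\ge w_1$ everywhere, where $w_1$ is its minimum on that set.

\emph{Step 3: a lower bound for $W$.} By (\ref{proper}),
\[
|\partial_\sigma W_\sigma|=\Big|\frac\lambda2z^\top\Sigma Ez-v_\sigma^\top\Theta Ez\Big|\le k_5(1+|v_\sigma|^2).
\]
Put $\sigma(t)=\varepsilon t/k_5$, and solve $\dot z=v_{\sigma(t)}(z)$ from any point. The growth estimate of Sect.~\ref{s:class} shows that this solution exists for all $t\ge0$. Along it,
\[
\frac{d}{dt}W_{\sigma(t)}(z(t))\le-\varepsilon|v_\sigma|^2+\varepsilon(1+|v_\sigma|^2)=\varepsilon .
\]
Integrating until $\sigma(t)=\sigma_1$ gives $W(z(0))\ge w_1-k_5\sigma_1$. Thus $W$ is bounded below on $\R^n$.

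\emph{Step 4: conclusion.} By (\ref{Wdot}), every solution of (\ref{SE}) has $b^2=\int_0^\infty|v|^2dt<\infty$. Each time interval of length one contains an instant with $|v|\le b$, and at that instant $|z|\le k_3(1+b)$. By the Cauchy--Schwarz inequality, $z$ varies by at most $b$ on the interval. Hence the solution is bounded. \qed

\end{document}
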